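# The distribution of currents programs the rhythms of an infinite population of quadratic integrate-and-fire neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A basic question about neuronal networks is how much of their behavior can be stored in the diversity of the cells rather than in the connections. The standard solvable setting is an infinite, all-to-all coupled population of quadratic integrate-and-fire neurons with instantaneous synapses. With Lorentzian currents and constant input its only attractors are fixed points, and this case is often taken as representative. Here we prove that other, multimodal distributions can produce any prescribed phase diagram for the amplitudes of the population rhythms. Take a smooth vector field on a ball, pointing inward at the boundary. Let it depend on the synaptic weight and on the external current, measured in units of the mean firing rate, over a compact range that excludes zero weight. Then there is a single distribution for which, on an open set of states and in a slow time, the amplitudes obey these equations forever, with an arbitrarily small error in the vector field. The rhythms are comparable in size to the mean rate. The same distribution serves for excitation and inhibition, and for slowly varying stimuli. We also prove that, for each nonzero weight and without input, a Baire-generic distribution with finite firing rate approximates *every* such vector field, although with rhythms that may be very weak.

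---

Theories of neural computation usually store a task in the connectivity. Recurrent rate networks can approximate arbitrary flows once their synaptic weights are free [1,2]. Neurons also differ in their intrinsic excitability, and this diversity affects what a circuit computes [3]. It is natural to ask what diversity can achieve when the connectivity has no structure at all.

The model of Montbrió, Pazó and Roxin [4] isolates this question. It consists of quadratic integrate-and-fire (QIF) neurons that differ only in a constant current and interact only through their common firing rate. Using an ansatz related to that of Ott and Antonsen [5], these authors derived two exact firing-rate equations (FREs) for Lorentzian currents. Their phase diagram contains a low-activity state, a high-activity state and a wedge of bistability. After examining uniform and Gaussian currents, they concluded that the Lorentzian is only a convenient choice. Later work has largely supported this view for the usual unimodal distributions [6,7], with an exception when gap junctions are added [7]. For a sum of two Lorentzians, however, Pyragas and Pyragas found limit cycles and chaos numerically [8]. Mixtures with several components are now being fitted to recorded cell parameters [9].

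To our knowledge, the range of behavior available to this model has not been determined. There are reasons to expect it to be narrow. All neurons receive the same scalar signal, and all contribute to it with the same sign. Moreover, steady states have no Hopf bifurcations and at most one neutral direction (Sec. II B). This rules out the usual construction of complicated dynamics on the center manifold of a degenerate equilibrium, see e.g. [10].

Here we show that the distribution of currents can nevertheless replace a connectivity matrix. Groups of nearly identical neurons generate rhythms, and much smaller groups, firing at combination frequencies, act as directed connections between those rhythms. We show that these connections can have either sign and can be made to depend on the synaptic weight and the stimulus.

Several ideas have precedents. Hoppensteadt and Izhikevich obtained effective connections among uniformly coupled oscillators by means of an external quasiperiodic forcing [11]. Komarov and Pikovsky studied interactions between oscillator groups with different frequencies [12]. The use of fast hidden variables to approximate vector fields is standard [13], and generic universal dynamics is known for diffeomorphisms [14]. In the present construction the oscillatory signals are generated by the network, and the only design freedom is one probability density.

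## I. Model description

The membrane potentials obey

$$\dot V_j=V_j^2+\eta_j+Jr(t)+I(t).\tag{1}$$

A neuron spikes when $V_j$ reaches $+\infty$ and is then reset to $-\infty$. The currents $\eta_j$ have density $g$, $J$ is the synaptic weight, $r$ is the population firing rate, and $I$ is a bounded continuous input. We work throughout with infinitely many neurons.

The steady firing rate of a neuron grows like $\sqrt\eta$. We therefore use the complete metric space $\mathcal G$ of probability densities with

$$\|g\|=\int |g(\eta)|\,(1+|\eta|)^{1/2}\,d\eta<\infty .$$

### A. Continuous formulation

The continuity equation of (1) preserves Lorentzian voltage densities [4]. If the neurons with current $\eta$ have half-width $\operatorname{Re}w$ and center $\operatorname{Im}w$, they fire at rate $\operatorname{Re}w/\pi$.

For a given $r(t)$ the continuity equation is linear. We may therefore split the population into finitely many groups, $g=\sum_a g_a$, with different initial voltages. Then

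$$\partial_t w_a=i\,[\eta+Jr+I-w_a^2],\qquad r=\frac1\pi\sum_a\int g_a\operatorname{Re}w_a\,d\eta .\tag{2}$$

We use initial conditions

$$w_a(\eta,0)=w_a^0+\sigma\sqrt\eta,\qquad \operatorname{Re}w_a^0>0,\quad \sigma>0,\tag{3}$$

where the square root maps the lower half-plane to the fourth quadrant. A *solution of the population* is a solution of (2) and (3), possibly with the time origin moved forward. Appendix A shows that these solutions exist for all positive times.

### B. Firing-rate equations

We call a density *rational* if it is a positive rational function with simple poles. Suppose the groups are rational. Let $z_p$ be their poles in the lower half-plane, and let $c_p$ be $-2\pi i$ times the residues. As noted in [4], the values $w_p$ of $w_a$ at these poles obey closed FREs:

$$\dot w_p=i\,[z_p+Jr+I-w_p^2],\qquad r=\frac1\pi\operatorname{Re}\sum_p c_pw_p .\tag{4}$$

## II. Results

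### A. Macroscopic observables and main theorems

Fix numbers $\omega_1,\omega_2,\ldots\in(3,4)$ such that each vector $(\omega_1,\dots,\omega_n)$ is Diophantine. Almost every sequence qualifies. In each dimension $d$, fix a closed ball $B\subset(0,1)^d$. A vector field is *admissible* if it is $C^1$ near $B$ and points strictly inward on $\partial B$.

A rhythm of amplitude $\xi$ and phase $\theta$ has the waveform

$$P(\xi,\theta)=1+2\sum_{m\ge1}\xi^m\cos m\theta .$$

We say that the firing rate *follows $X$ with accuracy $\delta$* if, for all $t\ge0$,

$$r(t)=r_0+\bar r\Big[\frac1d\sum_{k=1}^dP\big(\xi_k(t),\theta_k(t)\big)+E(t)\Big],\qquad |E|<\delta,\tag{5}$$

where $\xi(t)\in B$ and $\theta(t)$ are Lipschitz and satisfy, almost everywhere,

$$|T\dot\xi-X(\xi)|<\delta,\qquad |\dot\theta_k/\Lambda-\omega_k|<\delta .\tag{6}$$

Here $r_0\ge0$, $\bar r>0$, $\Lambda>0$ and $T>1/(\delta\Lambda)$ are constants. Thus the $\xi_k$ are the slowly varying amplitudes of $d$ spectral lines of the firing rate. We say that $r$ follows $X$ *in the mean* if the bound on $|E|$ is required only of its average over each interval of length $1/\Lambda$.

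**Theorem 1.** *Let $\mathcal P=\{(J,\iota):J_0\le|J|\le J_1,\ |\iota|\le\iota_1\}$ with $J_0>0$. Let $X(\xi,J,\iota)$ be a $C^1$ family of admissible fields over $\mathcal P$, and let $\delta>0$. There are a rational density $g$ and constants $\bar r,\Lambda,T$, all independent of $(J,\iota)$, with the following properties.*

*(a) The FREs (4) have compact regions $\mathcal U(J,\iota)$, with nonempty interior, that trap trajectories under every input*

$$I(t)=\bar r\,\iota(t/T),\qquad (J,\iota(\tau))\in\mathcal P,\qquad |d\iota/d\tau|\le1/\delta .$$

*On these trajectories the firing rate follows $X(\cdot,J,\iota(t/T))$ with accuracy $\delta$ and $r_0=0$. For each $\xi^0\in B$, a solution of the population enters $\mathcal U$ with $|\xi-\xi^0|<\delta$.*

*(b) For constant input, $\mathcal U$ is attracted exponentially to a forward-invariant $C^1$ manifold diffeomorphic to $B\times\mathbb T^n$, for some $n\geq d$. In the time $\tau=t/T$ and the coordinates $\xi$ and $\vartheta=\theta/(\Lambda T)$, the vector field on this manifold is $\delta$-close in $C^1$ to $(X,\omega)$.*

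Because $r_0=0$, the rhythms do not shrink relative to the mean rate as the accuracy improves.

**Corollary.** *(i) Assign admissible fields on $B$ to finitely many disjoint compact subsets of $\mathcal P$. One density realizes each field throughout its subset, in the sense of Theorem 1.*

*(ii) For every $n_0$ there is a rational density whose FREs have, for all constant $(J,\iota)\in\mathcal P$, at least $n_0$ disjoint attracting sets on which every ergodic measure has at least $n_0$ positive Lyapunov exponents.*

If weak rhythms are allowed, the distribution need not be designed for $X$.

**Theorem 2.** *Fix $J\ne0$ and $I=0$. There is a dense $G_\delta$ subset of $\mathcal G$ whose elements have the following property. For every $d$, every admissible $X$ and every $\delta>0$, there are constants $r_0,\bar r,\Lambda,T$ such that, for each $\xi^0\in B$, some solution of the population follows $X$ in the mean with accuracy $\delta$ and has $|\xi(0)-\xi^0|<\delta$.*

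In particular, such densities exist arbitrarily close to every Lorentzian.

### B. Steady states

We first record an elementary consequence of the linearization used in Appendix C of [4]. Set $I=0$ and

$$\Phi(y)=\frac1\pi\int g(\eta)\sqrt{(\eta+y)_+}\,d\eta .$$

Steady states have $r=r_*=\Phi(Jr_*)$ and $w_p=\sqrt{z_p+Jr_*}$.

**Proposition 1.** *For rational $g$, a steady state has at most one eigenvalue with $\operatorname{Re}\lambda\ge0$, and this eigenvalue is real and simple. There is none if and only if $J\Phi'(Jr_*)<1$.*

*Proof.* The uncoupled linearization is stable because $\operatorname{Im}w_p<0$. The eigenvalues in question are therefore the roots of $J\chi(\lambda)=1$, where $\chi$ is the linear response of $r$. By residues, for $\operatorname{Re}\lambda>0$,

$$\chi(\lambda)=\frac1\pi\int_0^\infty\frac{2\sqrt y\;g(y-Jr_*)}{\lambda^2+4y}\,dy .$$

This is nonreal for nonreal $\lambda$. The same holds on the imaginary axis by the Plemelj formula, since $g>0$. On $[0,\infty)$, $\chi$ decreases from $\Phi'(Jr_*)$ to $0$ with nonzero derivative; at the origin, $\chi'(0)=-g(-Jr_*)/4$. ∎

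### C. Carriers and relays

Let $\epsilon>0$ be small, and let $\tilde g$ be a rational density of total mass $M$, not necessarily one. Put

$$\Lambda=\frac1{\pi M\epsilon},\qquad \bar r=\epsilon\Lambda^2,\qquad T=\frac1{\epsilon^9\Lambda},\qquad g(\eta)=\frac{\tilde g(\eta/\Lambda^2)}{M\Lambda^2}.$$

Measure voltage in units of $\Lambda$ and time in units of $1/\Lambda$, so that $\tau=\epsilon^9t$. In terms of the poles and coefficients of $\tilde g$, Eq. (4) becomes

$$\dot w_p=i\,[z_p+\epsilon(Jr/\bar r+\iota)-w_p^2],\qquad r/\bar r=\operatorname{Re}\sum_pc_pw_p .\tag{7}$$

We build $\tilde g$ from two kinds of groups.

*Carriers.* For $k=1,\dots,n$, take a Lorentzian with

$$z_k=\omega_k^2/4-i\epsilon^{10},\qquad c_k=2b_k/\omega_k,$$

where $b_k>0$ and $\sum_k b_k=1$.

*Relays.* For distinct carriers $k,j,l$, choose a compact interval $\mathcal W\not\ni0$ of positive length with the following property. For $\gamma\in\mathcal W$, the number $\omega_k+\gamma$ lies strictly between $\omega_j$ and $\omega_l$, while $\omega_k-\gamma$ lies strictly outside that range. This is possible because $\omega_k$ is not their midpoint. Note that $|\gamma|<1$.

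Call a pair of integers $m,m'\ge2$ *tuned* if $m\omega_j-m'\omega_l\in\mathcal W$. By equidistribution, every subinterval of $\mathcal W$ is attained for a set of $m$ of positive density. A tuned pair defines two resonances,

$$\mathbf n=\mathbf e_k\pm(m\mathbf e_j-m'\mathbf e_l),\qquad \nu=\mathbf n\cdot\omega\in(2,5).\tag{8}$$

For finitely many such $\mathbf n$, we add a group with density

$$\frac{2\epsilon^3}{\nu}\,G_{\mathbf n}\!\left(\frac{\eta-\nu^2/4}{\epsilon\nu/2}\right).$$

The *profile* $G_{\mathbf n}(\zeta)$ is positive, rational with simple poles, independent of $\epsilon$, and $O(\zeta^{-6})$ at infinity. If its lower poles and coefficients are $\zeta_p$ and $\tilde c_p$, then

$$z_p=\nu^2/4+\epsilon\nu\zeta_p/2,\qquad c_p=\epsilon^4\tilde c_p .$$

Let $q_0=\epsilon(J+\iota)+O(\epsilon^2)$ solve $q_0=\epsilon\big(\iota+J\operatorname{Re}\sum_p c_p\sqrt{z_p+q_0}\big)$. For every pole set

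$$\Omega_p=2\sqrt{z_p+q_0},\qquad \mu_p=\tfrac12\epsilon Jc_p\Omega_p,\qquad w_p=\frac{\Omega_p}2\,\frac{1+u_p}{1-u_p}.$$

For constant input, Eq. (7) is exactly

$$\dot u_p=-i\Omega_pu_p+\frac{iq}{\Omega_p}(1-u_p)^2,\qquad q=2\operatorname{Re}\sum_p\frac{\mu_pu_p}{1-u_p}.\tag{9}$$

The steady state $u=0$ is stable by Proposition 1, since $J\Phi'=O(\epsilon)$. The next result describes the motion far from it. It is the central step and is proved in Appendices B–D.

**Proposition 2.** *There is a smooth change of variables $u=x+O(\epsilon)$ with the following properties. Write $x_k=\sqrt{s_k}\,e^{-i\theta_k}$ for carriers and $x_p=\epsilon^2A_pe^{-i\mathbf n\cdot\theta}$ for relay poles. Uniformly for $s$ in a compact subset of $(0,1)^n$, bounded $A$ and $(J,\iota)\in\mathcal P$,*

$$\begin{aligned}
\dot\theta&=\omega+O(\epsilon),\\
\dot A_p&=-i\epsilon(\zeta_p-\ell_{\mathbf n})(A_p-A_p^*)+O(\epsilon^2),\\
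\dot s&=\epsilon^9\,[\,Y+\mathcal L(A-A^*)\,]+O(\epsilon^{10}).
\end{aligned}\tag{10}$$

*The vector $A^*$ and the real-linear map $\mathcal L$ are smooth in $(s,J,\iota)$, and*

$$\ell_{\mathbf n}=\sum_in_i\,\frac{2(J+\iota)-Jb_i(1+s_i)}{\omega_i}-\frac{2(J+\iota)}\nu,\tag{11}$$

$$Y=J^6\sum_{\mathbf n}\kappa_{\mathbf n}\,s_k(1-s_k)\,s_j^ms_l^{m'}\,G_{\mathbf n}(\ell_{\mathbf n})\,\mathbf e_k .\tag{12}$$

*(i) The real constants $\kappa_{\mathbf n}$ do not depend on $J$, $\iota$ or the profiles. For all sufficiently large tuned pairs, the two resonances (8) have nonzero constants of opposite signs.*

*(ii) For constant $\iota$, the errors in (10) are smooth in all variables and in $\epsilon$, their bounds hold with derivatives in $(s,\theta,A)$, and they are independent of $\theta$ up to $O(\epsilon^{28})$. Equations (10) also hold if $\dot\iota=O(\epsilon^9)$.*

*(iii) If the relay variables $u_p$ are initially $O(\epsilon)$, then $|A-A^*|<\sqrt\epsilon$ after a time $O(\epsilon^{-1}|\log\epsilon|)$, during which $s$ changes by $o(1)$.*

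Each relay is driven by three carriers, but at leading order it acts back only on carrier $k$. This makes the connections directed.

### D. Programming the slow equations

From now on we use only tuned pairs large enough for Proposition 2(i). Let $\mathcal V$ be the real linear span of the fields

$$J^6s_k(1-s_k)\,s_j^ms_l^{m'}\,\Pi(\ell_{\mathbf n})\,\mathbf e_k,\tag{13}$$

where $\Pi$ is a real polynomial and $\mathbf n$ has the plus sign in (8).

On compact sets, every element of $\mathcal V$ is a $C^1$ limit of fields (12). To see this, write $\Pi=\kappa_+G_++\kappa_-G_-$, with $G_-$ a large positive constant. Since $\kappa_+\kappa_-<0$, the function $G_+$ is then positive on the relevant interval. A positive smooth function on an interval inside $(-L,L)$ is a $C^1$ limit of profiles

$$\frac{\Pi_1(\zeta)^2+c}{1+(\zeta/L)^{2n_1}},$$

with $\Pi_1$ a polynomial, $c>0$ small and $n_1$ large. If a resonance is used more than once, its profiles are added.

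We use $d$ *visible* carriers, a number of *hidden* carriers, and four *reference* carriers. All carriers that are not visible have the same weight $b$. The references will be held at $s=1/2$.

**Step 1: dependence on the parameters.** Let $j,l$ be references at $s_j=s_l=1/2$. Then (11) reads

$$\ell_{\mathbf n}=\Sigma y_1+\nu^{-1}y_2+y_3,\qquad \Sigma=m/\omega_j-m'/\omega_l,$$

where

$$y_1=2(J+\iota)-\tfrac32bJ,\qquad y_2=-2(J+\iota),\qquad y_3=\frac{2(J+\iota)-Jb_k(1+s_k)}{\omega_k}.$$

These are independent linear functions of $(J,\iota,Js_k)$.

The powers of the $\ell_{\mathbf n}$ span all polynomials in $y$, by a standard argument for ridge functions [15]. Suppose a nonzero linear functional on the homogeneous polynomials of some degree annihilates the corresponding powers. Then a nonzero polynomial in $(\Sigma,\nu^{-1})$ vanishes at all tuned pairs. Each subinterval of $\mathcal W$ is attained by pairs with $|\Sigma|\to\infty$. Hence the leading coefficient in $\Sigma$ vanishes on an interval, a contradiction.

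Thus, with the references at $1/2$, component $k$ can be $J^6s_k(1-s_k)$ times any polynomial in $(J,\iota,Js_k)$. As $J\ne0$, these polynomials approximate any $C^1$ function of $(s_k,J,\iota)$.

**Step 2: connections.** Let $l$ be a reference at $1/2$, and take $\Pi=1$. The available exponents $m$ satisfy $\sum1/m=\infty$. By Müntz's theorem [16], the powers $s^{m-1}$ then span a dense subspace of the continuous functions on $[0,1]$ that vanish at $0$. Integrating, we find that the $s_j^m$ span a dense subspace of $C^1$ on any compact subinterval of $(0,1)$.

With the references at $1/2$, the remaining components of an element of $\mathcal V$ can therefore approximate any network

$$\frac{ds_k}{d\tau}=J^6s_k(1-s_k)\Big[F_{kk}(s_k,J,\iota)+\sum_{j\ne k}F_{kj}(s_j)\Big]\tag{14}$$

with $C^1$ functions $F_{kj}$.

**Step 3: holding the references.** For each reference $k$, use only resonances with $j,l$ among the other references. Step 1, with the polynomial $-J^2(s_k-1/2)$, gives a field that vanishes at $s_{\rm ref}=(1/2,\dots,1/2)$ for all parameters. Its Jacobian there has diagonal entries $-J^8/4$, but its other entries are not controlled.

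To neutralize them we add a fast rotation. The tuned pairs are not collinear, because infinitely many of them lie in a strip of irrational slope. Hence the vectors $(1,m,m')$ span $\mathbb R^3$, and combinations of $s_j^ms_l^{m'}$ can have any value and gradient at $(1/2,1/2)$. We may thus add a field that vanishes at $s_{\rm ref}=1/2$ and has Jacobian

$$\Gamma_1J^6\left[\begin{pmatrix}0&-1\\1&0\end{pmatrix}\oplus\begin{pmatrix}0&-2\\2&0\end{pmatrix}\right].$$

For large $\Gamma_1$ the total Jacobian has simple eigenvalues. By first-order perturbation theory, their real parts are half the traces of the diagonal blocks up to $O(1/\Gamma_1)$. That is, they equal $-J^8/4+O(1/\Gamma_1)$. Fix a large $\Gamma_1$. A real change of basis $\mathsf M(J,\iota)$, smooth and close to the identity, then makes the Jacobian normal, with negative definite symmetric part throughout $\mathcal P$.

**Step 4: assembly.** Decrease $\delta$ so that every field $\delta$-close to $X$ points inward. Let $B'$ be a slightly larger ball on which $X$ is defined, and put $\xi_k=\sqrt{s_k}$ for the visible carriers.

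Every polynomial is a linear combination of powers of affine functions. We can therefore find affine functions $L_h(\xi,J,\iota)$, with values in $[1/3,2/3]$ on $B'\times\mathcal P$, and polynomials $F_{kh}$, such that the field with components

$$\tfrac12J^6\xi_k(1-\xi_k^2)\sum_hF_{kh}(L_h)$$

is $\delta/4$-close to $X$ in $C^1$.

Assign one hidden carrier to each $h$, which fixes $n$. Give the visible carriers equal weights. Choose $b$ so small that $\sum_{k\le n}b_kP(\sqrt{s_k},\theta_k)$ differs from $d^{-1}\sum_{k\le d}P(\xi_k,\theta_k)$ by less than $\delta/2$ whenever $\xi\in B$ and the other $s_k$ lie in $[1/4,3/4]$.

For large $\Gamma$, consider the following network of the form (14):

$$\begin{aligned}
\frac{ds_k}{d\tau}&=J^6s_k(1-s_k)\sum_hF_{kh}(s_h),\\
\frac{ds_h}{d\tau}&=11\,\Gamma\,(J/J_0)^6\,s_h(1-s_h)\,(L_h-s_h).
\end{aligned}\tag{15}$$

Multiply the field of Step 3 by a constant so that, in the basis $\mathsf M$, its Jacobian has symmetric part at most $-2\Gamma$. For small $\beta>0$ introduce the coordinates

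$$e=\Big((s_h-L_h)_h,\ \beta^{-1}\mathsf M\,(s_{\rm ref}-\tfrac12)\Big).$$

Write (15), together with the linearized reference equations, as $\xi'=f_1(\xi,e)$, $e'=f_2(\xi,e)$, where primes denote $d/d\tau$. The terms of $f_2$ containing $\iota'$ are bounded independently of $\Gamma$, and the terms proportional to $\Gamma$ vanish at $e=0$. So there are constants $K_0,K$, independent of $\Gamma$, such that for large $\Gamma$ the following hold on $B'\times\{|e|\le K_0/\Gamma\}$:

$$\begin{gathered}
|f_2(\xi,0)|<K_0,\qquad \|Df_1\|<K,\qquad \|\partial_\xi f_2\|<K,\\
\operatorname{sym}\partial_ef_2<-\Gamma,\qquad \|f_1(\cdot,e)-X\|_{C^1}<\delta/2 .
\end{gathered}\tag{16}$$

Fix such a $\Gamma$ with $\Gamma\geq10K$ and $2K^2/\Gamma<\delta/4$.

These inequalities are strict, so they survive the following three approximations, made in order.

1. Replace (15) by an element of $\mathcal V$ evaluated at $s_{\rm ref}=1/2$.
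2. Restore the full dependence on the references. In the coordinates $(\xi,e)$ this is a perturbation of size $O(\beta)$ in $C^1$, and we take $\beta$ small.
3. Replace the resulting element of $\mathcal V$ by a field $Y$ of the form (12).

All groups and profiles are now fixed, and only $\epsilon$ remains free.

### E. Proof of Theorem 1 and of the corollary

Define

$$\mathcal U=\{\xi\in B,\ |e|\le K_0/\Gamma,\ |A-A^*|\le\sqrt\epsilon\},$$

with arbitrary phases. On $\mathcal U$ we have $s'=Y+O(\sqrt\epsilon)$. For small $\epsilon$, (16) shows that the flow crosses the first two faces strictly inward. The same holds on the third face by (10), because $\operatorname{Im}\zeta_p<0$.

Equation (6) follows from (10) and (16). Equation (5) follows from the choice of $b$ and from

$$r/\bar r=\sum_{k\le n}b_kP(\sqrt{s_k},\theta_k)+O(\epsilon).$$

To reach $\mathcal U$ from (3), take $w_a^0=\nu/2$ for the relays, in scaled units. Choose $w_a^0$ for the carriers so that $s_k=|u_k|^2$ gives $e=0$ and an interior point $\xi$ near $\xi^0$. For small $\sigma$, Proposition 2(iii) applies. This proves (a).

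For (b) we use the classical graph-transform theorem [17] in the following form.

> Let $a'=f_1(a,e)$, $e'=f_2(a,e)$ be $C^2$ with bounded derivatives on a forward-invariant set $\mathbb R^m\times D$, with $D$ compact and convex. Suppose that $\partial_af_1$, $\partial_ef_1$ and $\partial_af_2$ have norms at most $K$, and that $\operatorname{sym}\partial_ef_2\le-\Gamma\le-10K$. Then there is a unique invariant graph over $\mathbb R^m$. It is $C^1$, has slope at most $2K/\Gamma$, and attracts every trajectory exponentially.

Since $\zeta_p-\ell_{\mathbf n}\ne0$, the invariance equation for a graph $A=A^\epsilon(s)$ of the $\theta$-independent part of (10) can be solved order by order in $\epsilon$. Truncate $A^\epsilon=A^*+O(\epsilon)$ at order $30$, and put $\tilde e=(A-A^\epsilon)/\epsilon$. Then

$$\begin{gathered}
s'=Y+O(\epsilon),\qquad \vartheta'=\omega+O(\epsilon),\\
\tilde e'=\epsilon^{-8}\big[-i\operatorname{diag}(\zeta_p-\ell_{\mathbf n})+O(\epsilon)\big]\tilde e+O(\epsilon^{18}).
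\end{gathered}$$

The first line holds for bounded $\tilde e$ and the second throughout $\mathcal U$. So all trajectories in $\mathcal U$ enter the forward-invariant tube $|\tilde e|\le\epsilon^9$ in bounded time.

In this tube $\partial_s\tilde e'=O(\epsilon)$. Differentiation in $\vartheta=\epsilon^9\theta$ costs a factor $\epsilon^{-9}$, but it acts only on terms that are $O(\epsilon^{18})$. Hence the bounds of the quoted theorem hold with base $(\xi,\vartheta)$ and fiber $(e,\tilde e)$.

Lift $\vartheta$ to $\mathbb R^n$. Extend the system to $\xi\in\mathbb R^d$ by composing with a smooth $1$-Lipschitz map into $B'$ that fixes $B$ pointwise. The resulting invariant graph is periodic in $\vartheta$ by uniqueness. Its part over $B$ is the required manifold, and the $C^1$ error on it is at most $\delta/2+2K^2/\Gamma+O(\epsilon)<\delta$. ∎

Part (i) of the corollary follows by a partition of unity in $(J,\iota)$, since admissible fields form a convex set.

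For part (ii), take the suspension of a hyperbolic toral automorphism with $n_0$ unstable directions. Embed $n_0$ disjoint copies in $B$, for large $d$. Extend the flow to an admissible $X$ that contracts toward each copy in the normal directions. On a trapping neighborhood of each copy, times $\mathbb R^n$, a fixed-time map of $(X,\omega)$ has a strictly invariant, uniformly expanded cone field of dimension $n_0$. Trapping neighborhoods and such cone fields persist under uniformly $C^1$-small perturbations, so Theorem 1(b) gives the claim. ∎

### F. Generic distributions: Proof of Theorem 2

Fix $X$ and $\delta$. It suffices to show that the densities with the stated property contain an open dense set. Baire's theorem then applies to a countable dense family of admissible fields in each dimension and to $\delta=1,1/2,1/3,\dots$

**Density.** Finite Lorentzian mixtures $g_0$ are dense in $\mathcal G$. After translating $g_0$ by $a$, its steady states correspond to the solutions of $y-J\Phi(y)=a$. The left side tends to $\pm\infty$ as $y\to\pm\infty$, so every regular value $a$ has a preimage with positive slope. By Sard's theorem and Proposition 1, we may assume that $g_0$ has a stable steady state $r_*$. Put

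$$\hat J=\frac{J}{1-J\Phi'(Jr_*)} .$$

Let $\hat g$ be given by Theorem 1 for $X$, weight $\hat J$, zero input and accuracy $\delta/3$. We insert a small copy of $\hat g$ at the firing threshold:

$$g^*(\eta)=(1-\phi)\,g_0(\eta)+\phi^{-1}\,\hat g\big((\eta+Jr_\phi)/\phi^2\big).$$

Here $\phi>0$ is the mass of the copy, and $r_\phi\to r_*$ is the steady rate of $(1-\phi)g_0$ alone. Clearly $\|g^*-g_0\|=O(\phi)$.

Write $w=\phi\hat w$ at the inserted poles. At the poles of $g_0$, write $w_p=w_p^*+\phi^2v_p$ with $w_p^*=\sqrt{z_p+Jr_\phi}$. Put $Jr=Jr_\phi+\phi^2\hat q$. In the time $\hat t=\phi t$, Eq. (4) becomes

$$\frac{d\hat w}{d\hat t}=i(\hat z+\hat q-\hat w^2),\qquad \phi\,\frac{dv_p}{d\hat t}=i(\hat q-2w_p^*v_p-\phi^2v_p^2),$$

$$\hat q=J\hat r+\frac{J(1-\phi)}\pi\sum_pc_p\operatorname{Re}v_p,$$

where $\hat r$ is the firing rate computed from $\hat g$ and $\hat w$.

At $\phi=0$, the fast equation is the stable linearization for $g_0$ with input $J\hat r$. Its equilibrium $v^*(\hat w)$ satisfies $\hat q=J\hat r+J\Phi'(Jr_*)\hat q$, that is, $\hat q=\hat J\hat r$. The slow equation is therefore the FRE system of $\hat g$ with weight $\hat J$.

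In a Lyapunov norm for $v$, the region

$$\mathcal U^*=\{\hat w\in\mathcal U,\ |v-v^*(\hat w)|\le\sqrt\phi\}$$

is strictly trapping for small $\phi$. Start from $v=0$ and the initial states of Theorem 1, for finitely many $\xi^0$ forming a $\delta/3$-net of $B$. These trajectories enter $\mathcal U^*$, because the fast transient lasts only $O(\phi|\log\phi|)$ in the time $\hat t$. Their initial values are approximated by (3) with small $\sigma$. On $\mathcal U^*$,

$$r=r_\phi+\phi^2(\hat J/J)\,[\hat r+O(\sqrt\phi)],$$

with $\hat J/J>0$. For small $\phi$, this rate follows $X$ with accuracy $\delta/2$.

**Openness.** Let $g\in\mathcal G$ be close to $g^*=\sum_a g_a^*$. Split it into the groups $g_a=g\,g_a^*/g^*$ and use the same initial functions (3). Then $r=r^*+\tilde r$, where $r^*$ is given by (4) for $g^*$, and

$$\tilde r=\frac1\pi\sum_a\int(g_a-g_a^*)\operatorname{Re}w_a\,d\eta .$$

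The values of $w_a$ at the poles of $g_a^*$ obey the FREs of $g^*$ with the extra input $J\tilde r$. By the spike-count bound (A1),

$$\int_t^{t+1}|\tilde r|\,dt'\le C\|g-g^*\|\qquad\text{for all }t\ge0 .$$

By Gronwall's inequality, on each unit interval the trajectory stays within $O(\|g-g^*\|)$ of the unperturbed trajectory with the same starting point. The unperturbed time-one map sends $\mathcal U^*$ into its interior. Hence, for $g$ close enough to $g^*$, the finitely many chosen solutions enter $\mathcal U^*$ and return to it after every unit of time.

Define $\xi$ and $\theta$ from the unperturbed pieces, and remove the jumps by linear corrections of size $O(\|g-g^*\|)$. Strict inwardness keeps $\xi$ in $B$. Then (6) holds, and (5) holds in the mean. ∎

## III. Conclusions

We have shown that an infinite population of QIF neurons with uniform, instantaneous coupling can approximate any admissible input-driven system in the amplitudes of its rhythms. One distribution of currents fixes this behavior over a whole compact region of the plane of input and nonzero synaptic weight. It can, for example, produce chaos under excitation and a multistable memory under inhibition, and switch to a third behavior when the stimulus is slowly raised.

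This clarifies the status of the Lorentzian assumption of [4]. Its conclusions about the stability of steady states extend to every rational density. Its simple global dynamics is exceptional in $\mathcal G$, in the sense of Baire category. An analysis of steady states cannot detect the difference, since the programmed dynamics coexists with a stable asynchronous state.

The results have limits. They concern the infinite network and a region of its phase space. They approximate vector fields for all time, which does not imply that a given trajectory of $X$ is tracked forever. The distributions constructed have several narrow peaks, the programmed motion is slow compared with spiking, and we give no useful bound on the number of groups. Theorem 2 gives no lower bound on the size of the rhythms and makes no claim about a particular density, such as the Gaussian.

## Appendix A: Solutions of the continuous model

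First regard the total input $q=Jr+I$ as given, and let $\operatorname{Im}\eta\le0$. The solution of (2) is $w=-i\dot\psi/\psi$, where $\ddot\psi+(\eta+q)\psi=0$. Since

$$\frac d{dt}\big(|\psi|^2\operatorname{Re}w\big)=-|\psi|^2\operatorname{Im}\eta\ge0,$$

$\psi$ never vanishes and $\operatorname{Re}w>0$. Thus $w$ is holomorphic in the lower half-plane and continuous up to the real axis.

For large $|\eta|$, the variable $u=(w-\sqrt\eta)/(w+\sqrt\eta)$ obeys

$$\dot u=-2i\sqrt\eta\,u+\frac{iq}{2\sqrt\eta}(1-u)^2 .$$

By (3), its initial modulus tends to $|\sigma-1|/(\sigma+1)<1$. Also $d|u|/dt\le2|q|/|\eta|^{1/2}$ while $|u|\le1$. On bounded time intervals and for bounded $\|q\|_{L^1}$, Gronwall's inequality therefore gives

$$|w|\le C(1+|\eta|)^{1/2},\qquad |w[q]-w[\tilde q]|\le C\|q-\tilde q\|_{L^1}.$$

For bounded $\eta$ these estimates follow by compactness. The first justifies the residue formula (4). The second gives, by Picard iteration, a unique solution of (2) with continuous $r$. It can be continued as long as $\int r\,dt$ is finite.

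Now put $k=(1+|J|)(1+|\eta|)^{1/2}$. A single neuron satisfies

$$\frac d{dt}\arctan(V/k)\le k+|q|/k .$$

On an interval of length at most one it thus fires at most $1+\pi^{-1}(k+k^{-1}\int|q|)$ spikes. Averaging over the population gives $\int r\le C+\pi^{-1}\int r$. Hence solutions are global, and

$$\int_t^{t+1}\operatorname{Re}w_a(\eta,t')\,dt'\le C(1+|\eta|)^{1/2}.\tag{A1}$$

The constant depends only on bounds for $|J|$, $\|g\|$ and $|I|$.

## Appendix B: Normal form

Assign to each pole an integer vector $\mathbf n_p$, equal to $\mathbf e_k$ for carrier $k$ and to $\mathbf n$ for a relay pole. Put $\omega_p=\mathbf n_p\cdot\omega$ and $\lambda_p=\Omega_p-\omega_p$. In (9), treat the *weights* $\mu_p$, the *detunings* $\lambda_p$ and their conjugates as independent small parameters.

The system has the form $\dot u=Lu+F(u)$, where $L=\operatorname{diag}(-i\omega_p)$ and $F$ vanishes with the parameters. The torus $\mathbb T^n$ acts by $u_p\mapsto e^{-i\mathbf n_p\cdot\psi}u_p$, and the flow of $L$ is the action at $\psi=\omega t$.

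As in standard averaging [18], we seek $u=x+H(x)$ and $\dot x=Lx+N(x)$. We require that $N$ commute with the action and that $H$, regarded as a vector field, have zero average under it. The equation to solve is

$$DH\,Lx-LH+N=F(x+H)-DH\,N .\tag{B1}$$

At each degree in the parameters, $N$ is the average of the right side. Then $H$ is obtained by dividing the other Fourier modes by factors $i\mathbf k\cdot\omega$. Since $\omega$ is Diophantine, this defines unique formal series with smooth coefficients on the open unit polydisc. We truncate after degree $29$, which leaves a remainder $O(\epsilon^{30})$ with all derivatives on compact sets.

Two properties will be used.

**(P1) A pole acts on the others only through its weight.** If $\mu_p=0$, the components $H_i,N_i$ with $i\ne p$ do not depend on $x_p$ or $\lambda_p$, while $H_p,N_p$ are holomorphic in these variables. In $N_i$ and $\bar N_i$ with $i\ne p$, the coefficient of $\mu_p^1\bar\mu_p^0$ is holomorphic in $(x_p,\lambda_p)$.

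The first two assertions follow by induction from (B1), since $F$ has the same properties. The coefficients in the last assertion satisfy a linear recursion. In it, $x_p$ and $\lambda_p$ enter only through the source $u_p/(1-u_p)$ and the operator $N_p\partial_{x_p}+\bar N_p\partial_{\bar x_p}$, both taken at $\mu_p=0$. The source is holomorphic, and the operator preserves holomorphy.

**(P2) Reversibility.** Equation (9) is invariant under $(t,u,\mu,\lambda)\mapsto(-t,\bar u,\bar\mu,\bar\lambda)$. By uniqueness,

$$N(\bar x;\bar\mu,\bar\lambda)=-\overline{N(x;\mu,\lambda)} .$$

## Appendix C: The mixing coefficient

In this appendix, $0,1,2,3$ label four poles, any three of which have rationally independent frequencies. Let nonzero integers $m_i$ satisfy

$$m_0\omega_0=m_1\omega_1+m_2\omega_2+m_3\omega_3 .$$

For $i=1,2,3$, put $\alpha_i=m_i\omega_i$. Put $a_i=\mu_ix_i^{m_i}$ if $m_i>0$, and $a_i=\bar\mu_i\bar x_i^{|m_i|}$ otherwise. For nonempty $S\subset\{1,2,3\}$, write $a_S=\prod_{i\in S}a_i$ and $\alpha_S=\sum_{i\in S}\alpha_i$.

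Let $N^*$ be the part of $N_0$ that has degree one in each of the three weights, contains no other parameter, and has Fourier index $m_i$ in $\arg x_i$ for $i=1,2,3$.

**Lemma.** *There is a real constant $C$, unchanged when all $m_i$ change sign, such that*

$$N^*=\frac{iC}{\omega_0}\,a_{123}\times\begin{cases}1,&m_0=1,\\ x_0^2,&m_0=-1,\\ 0,&|m_0|\ge2.\end{cases}\tag{C1}$$

*If $m_0=m_3=1$, $\alpha_1=\alpha$ and $\alpha_2=\gamma-\alpha$, then as $|\alpha|\to\infty$,*

$$C=\frac{4R(\omega_3)}{\alpha\,\omega_3}+O(\alpha^{-2}),\qquad R(y)=\frac1{\omega_1^2-y^2}-\frac1{\omega_2^2-y^2}.\tag{C2}$$

*The estimate is uniform while the four frequencies and $|\gamma|$ stay bounded, away from zero and away from one another.*

*Proof.* Discard terms that contain another parameter or have degree two in one weight. By (P1), dependence on $x_i$ in $q$ and in the other components always comes with the weight of $i$. We may therefore also discard those terms in which that weight comes with a Fourier index other than $m_i$. For $i=1,2,3$, the variable $u_i$ is needed only at $\mu_i=0$, because it enters $q$ multiplied by its weight.

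We show by induction on the degree that, to this precision, $N_1,N_2,N_3$ vanish and

$$q=\sum_SQ_Sa_S,\qquad \dot a_S=-i\alpha_Sa_S .$$

For pole $i$, both $w=\tfrac12\omega_i(1+u_i)/(1-u_i)$ and $-\bar w$ solve $\dot w=i(\omega_i^2/4+q-w^2)$. This equation has the formal solutions $w^\pm=\pm\omega_i/2+\sum_{S\not\ni i}W_S^\pm a_S$, where

$$(\pm\omega_i-\alpha_S)\,W_S^\pm=Q_S-\sum_{\emptyset\ne S'\subsetneq S}W_{S'}^\pm W_{S\setminus S'}^\pm .\tag{C3}$$

The ratio $\tilde x=(w-w^+)/(w-w^-)$ obeys $\dot{\tilde x}=-i(w^+-w^-)\tilde x$. Hence

$$\tilde x=x_i\exp\Big(\omega_i\sum_{S\not\ni i}\varphi_S^ia_S\Big),\qquad \varphi_S^i=\frac{W_S^+-W_S^-}{\omega_i\alpha_S},\qquad \dot x_i=-i\omega_ix_i .$$

For $|S|\le2$ and $i\notin S$, the number $\alpha_S$ is not an integer multiple of $\omega_i$. Up to degree two, all these divisions are thus allowed and the change of variables has zero average. By uniqueness it is the change of Appendix B.

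Now $w=w^++(w^+-w^-)\tilde x/(1-\tilde x)$. The formula for $-\bar w$ is the same with $w^\pm$ exchanged and $\tilde x$ replaced by $\bar x_i\exp(-\omega_i\sum\varphi^i_Sa_S)$. For either sign of $m_i$, the retained contribution of pole $i$ to $q$ is therefore

$$\frac{i}{\alpha_i}\,\frac d{dt}\Big[a_i\exp\Big(\alpha_i\sum_{S\not\ni i}\varphi_S^ia_S\Big)\Big].$$

This closes the induction. With $\{i,j,l\}=\{1,2,3\}$, it gives

$$Q_i=1,\qquad Q_{ij}=\alpha_{ij}(\varphi_j^i+\varphi_i^j),\qquad Q_{123}=\alpha_{123}\sum_i\big(\varphi_{jl}^i+\alpha_i\varphi_j^i\varphi_l^i\big).\tag{C4}$$

It remains to treat pole $0$ in degree three. Changing the average of the top-degree part of $H_0$ has no effect on $N^*$.

- If $|m_0|\ge2$, the construction goes through, and $N^*=0$.
- If $m_0=1$, Eq. (C3) cannot be solved for $W_{123}^+$. Set this coefficient to zero and call the right side $C$. This leaves the term $iCa_{123}(1-x_0)/\omega_0$ in $\dot x_0$, whose average is (C1).
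- If $m_0=-1$, the same step for $W^-_{123}$ leaves $-iCa_{123}x_0(1-x_0)/\omega_0$, whose average is again (C1).

The constants in the last two cases agree under reversal of all $m_i$, because (C3) and (C4) are invariant under $(\alpha,W^\pm,\varphi)\mapsto(-\alpha,-W^\mp,-\varphi)$.

For (C2), start from

$$W_j^\pm=\frac1{\pm\omega_i-\alpha_j},\qquad \varphi_j^i=\frac2{\alpha_j(\omega_i^2-\alpha_j^2)} .$$

Thus $\varphi_1^i$ and $\varphi_2^i$ are $O(\alpha^{-3})$, and (C4) gives

$$Q_{12}=O(\alpha^{-3}),\qquad Q_{13}=\alpha\varphi_3^1+O(1),\qquad Q_{23}=-\alpha\varphi_3^2+O(1).$$

For every relevant pole and both signs, (C3) now gives

$$W_{12}^\pm=O(\alpha^{-2}),\qquad W_{13}^\pm=-\varphi_3^1+O(\alpha^{-1}),\qquad W_{23}^\pm=-\varphi_3^2+O(\alpha^{-1}).$$

The leading terms do not depend on the sign. So every $\varphi_{jl}^i$ is $O(\alpha^{-2})$, and so is $Q_{123}$. Finally,

$$C=Q_{123}-2\big(W_1^+W_{23}^++W_2^+W_{13}^++W_3^+W_{12}^+\big)=\frac2\alpha\big(\varphi_3^1-\varphi_3^2\big)+O(\alpha^{-2}),$$

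which is (C2). ∎

## Appendix D: Proof of Proposition 2

For carriers,

$$\mu_k=\epsilon Jb_k+O(\epsilon^2),\qquad \lambda_k=2\epsilon(J+\iota)/\omega_k+O(\epsilon^2).$$

Both are real up to $O(\epsilon^{10})$, and at that precision we treat them as real. For relay poles,

$$\mu_p=\tfrac12\epsilon^5J\tilde c_p\Omega_p,\qquad \Omega_p=\sqrt{\nu^2+4q_0+2\epsilon\nu\zeta_p},$$

so $\lambda_p=\epsilon[\zeta_p+2(J+\iota)/\nu]+O(\epsilon^2)$. Terms of degree two in relay weights are $O(\epsilon^{10})$.

Any three of $\omega_k,\omega_j,\omega_l,\nu$ are rationally independent, so the lemma applies to these four poles in any order. Write $\rho=(s_ks_j^ms_l^{m'})^{1/2}$.

**Phases.** The first-order average of (9) is $N_k=-i\lambda_kx_k+i\mu_k(1+s_k)x_k/\omega_k+O(\epsilon^2)$. Hence

$$\dot\theta_k=\omega_k+\epsilon\,\frac{2(J+\iota)-Jb_k(1+s_k)}{\omega_k}+O(\epsilon^2).\tag{D1}$$

**Relays.** Set the relay weights to zero, at the cost of an error $O(\epsilon^5)$. By equivariance, $N_p$ at $x_p=0$ is proportional to $e^{-i\mathbf n\cdot\theta}$. By (P1), it contains the factor $\mu_k\mu_j\mu_l$. Its leading coefficient $C_{\rm in}$ is given by the lemma with $(0,1,2,3)=(p,j,l,k)$.

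The coefficient of $x_p$ in $N_p$ is $-i\lambda_p+O(\epsilon^2)$, because $q$ has zero average at first order. Therefore

$$N_p=-i\lambda_px_p+\frac{i\epsilon^3}\nu C_{\rm in}J^3b_kb_jb_l\,\rho\,e^{-i\mathbf n\cdot\theta}+O\big(\epsilon^4+\epsilon^2|x_p|+\epsilon|x_p|^2\big).\tag{D2}$$

Together with (D1), this gives (11) and the second equation of (10), with

$$A_p^*=\frac{C_{\rm in}J^3b_kb_jb_l\,\rho}{\nu\,(\zeta_p-\ell_{\mathbf n})}.\tag{D3}$$

**Amplitudes.** Consider $\dot s_i=2\operatorname{Re}(\bar x_iN_i)$ for any carrier $i$. It is invariant under the torus action. Its part without relay weights is therefore a function of $s$ alone. By (P2) that part changes sign under $x\mapsto\bar x$, so it vanishes.

By (P1), the part of degree one in the weight of relay pole $p$ is

$$\operatorname{Re}\big[\mu_p\big(F^0+F^1x_p+F^2x_p^2+O(x_p^3)\big)\big].$$

The $F^a$ depend on the carriers and holomorphically on $\lambda_p$. They are the same functions for all poles of a group. The cubic remainder contributes $O(\epsilon^{11})$. The function $F^2$ is proportional to $e^{2i\mathbf n\cdot\theta}$, so it contains at least two carrier weights and also contributes $O(\epsilon^{11})$.

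The function $F^0$ does not depend on the phases. By (P2) it is imaginary for real $\lambda_p$. Thus $\Omega_pF^0$ has imaginary Taylor coefficients in $\epsilon\zeta_p$. The decay of the profile gives

$$\sum_p\tilde c_p\zeta_p^a=\int G_{\mathbf n}(\zeta)\,\zeta^a\,d\zeta\in\mathbb R,\qquad a=0,\dots,4 .$$

After summing over the group, $F^0$ therefore contributes $O(\epsilon^{10})$.

The function $F^1$ is proportional to $e^{i\mathbf n\cdot\theta}$. If $i\notin\{k,j,l\}$, it contains three carrier weights and contributes $O(\epsilon^{10})$. Otherwise it contains the weights of the other two carriers. Its leading term is then given by the lemma with $m_0=\pm n_i$, and it vanishes for $i=j,l$, because $m,m'\ge2$.

For $i=k$, let $C_{\rm out}$ be the constant of the lemma with $(0,1,2,3)=(k,j,l,p)$ and $(m_1,m_2,m_3)=(-n_j,-n_l,1)$. The cases $m_0=\pm1$ together give the term

$$\frac{iC_{\rm out}}{\omega_k}\,(a_{123}+\bar a_{123}x_k^2)$$

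in $N_k$. Its contribution to $\dot s_k$ is

$$-\frac{2C_{\rm out}}{\omega_k}(1-s_k)\operatorname{Im}(a_{123}\bar x_k)=-\epsilon^9\,\frac{\nu C_{\rm out}}{\omega_k}\,J^3b_jb_l(1-s_k)\,\rho\operatorname{Im}(\tilde c_pA_p)+O(\epsilon^{10}).$$

Partial fractions give $\operatorname{Im}\sum_p\tilde c_p/(\zeta_p-\ell)=\pi G_{\mathbf n}(\ell)$ for real $\ell$. Inserting (D3), we obtain (12) and the last equation of (10), with

$$\kappa_{\mathbf n}=-\frac{\pi b_kb_j^2b_l^2}{\omega_k}\,C_{\rm in}C_{\rm out}.$$

**Signs.** Apply (C2) to $C_{\rm in}$ with $\alpha=n_j\omega_j$ and $\omega_3=\omega_k$. Apply it to $C_{\rm out}$ with $\alpha=-n_j\omega_j$ and $\omega_3=\nu$. Uniformly over tuned pairs,

$$C_{\rm in}C_{\rm out}=-\frac{16\,R(\omega_k)R(\nu)}{m^2\omega_j^2\,\omega_k\nu}+O(m^{-3}),\qquad R(y)=\frac{\omega_l^2-\omega_j^2}{(\omega_j^2-y^2)(\omega_l^2-y^2)} .$$

By the choice of $\mathcal W$, $R(\nu)$ is bounded away from zero and has opposite signs for the two resonances (8). This proves (i).

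**Remaining assertions.** The truncated normal form commutes with the torus action. In the variables $(s,\theta,A)$ it is therefore independent of $\theta$. The remainder $O(\epsilon^{30})$ becomes $O(\epsilon^{28})$ in $\dot A$. If $\dot\iota=O(\epsilon^9)$, the parameters $\mu$ and $\lambda$ vary at rate $O(\epsilon^{10})$. This adds $O(\epsilon^{10})$ to $\dot x$ and leaves (10) valid, which proves (ii).

Finally, if the relay variables are $O(\epsilon)$, Eq. (D2) gives

$$\frac{d|x_p|}{dt}\le-c\,\epsilon|x_p|+O(\epsilon^3)$$

for some $c>0$. So $A$ becomes bounded in a time $O(\epsilon^{-1}|\log\epsilon|)$. By (10) it comes within $\sqrt\epsilon$ of $A^*$ in a further time of the same order. Throughout, $\dot s=O(\epsilon^5)$. This proves (iii). ∎
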